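# Do the Subgroups Matter? A Characterization and Lower Bounds for Mediation Analysis with Tree-Based Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu (2024) estimates mediation effects by regressing subgroup treatment effects on the outcome against subgroup treatment effects on the mediator, and argues that the subgroups need not be the true ones. We determine how far this freedom extends when subgroups are leaves of axis-aligned trees, weighted by size.

For any covariate distribution and any square-integrable effects, every tree with a defined slope returns the correct one if and only if the covariates form two independent blocks. One block must carry all variation in the effect on the mediator, and the other all variation in the direct effect.

For independent discrete covariates, with level probabilities at least $p$ and interactions of order at most $r$, the largest absolute covariance that a tree can create between the two effects lies between $c(p)^rS$ and $S$. Here $S$ is an explicit index of shared moderation. The constant does not depend on the number of covariates, and an exponential loss in $r$ is unavoidable.

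Finally, we construct a population with five covariates in which the two effects are independent and the tree is grown greedily on the true mediator effects. Along a sequence of depths, the coverage of the usual interval for the slope tends to zero.

## 1 Introduction

"Would other subgroups have revealed another mechanism?" The question arises whenever mechanisms are inferred from heterogeneous effects. Fu (2024) writes the total effect in subgroup $k$ as $\tau_k=\delta_k+\beta\gamma_k$, where $\delta_k$ is the direct effect and $\gamma_k$ is the effect on the mediator. His *isolated mechanism* assumption is that $\gamma_k$ and $\delta_k$ are uncorrelated. A regression across subgroups then recovers $\beta$, even if the mediator and the outcome are confounded.

Similar assumptions are used for invalid instruments (Kolesár et al. 2015; Bowden et al. 2015), collections of experiments (Bibaut et al. 2024), and multi-site trials (de Chaisemartin and Deeb 2026). In those settings the units of the regression are given. Fu also lets the researcher create them, for instance with a causal tree (Athey and Imbens 2016). He argues that it is enough to generate variation in $\gamma_k$, and that different algorithms should lead to nearly the same slope. His formal results assume isolation for the subgroups actually used. They leave open which populations make it safe to choose the subgroups freely.

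Our first result answers this question for trees, with no restriction on the covariate distribution. The size-weighted slope is correct for every tree exactly when $\gamma$ and $\delta$ depend on two disjoint and statistically independent blocks that together contain all the covariates. If the covariates admit no such division, the conditional direct effect must be constant.

Our second result is a lower bound on the bias. For independent discrete covariates with level probabilities bounded below, and interactions of bounded order, it determines the worst covariance over trees up to a factor free of the dimension. Shared moderators may cancel in the population as a whole, but some tree always undoes a fixed fraction of that cancellation. We then show that bias also arises for trees that never see the outcome.

That aggregation changes correlations is an old observation (Robinson 1950; Openshaw and Taylor 1979). Fu and Slough (2024) stress that heterogeneity reveals a mechanism only under exclusion conditions on the moderators. The closest mathematical precedents we know for our characterization concern pairs of variables:

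- Geiger and Heckerman (1990) treat strictly positive binary laws and nonsingular normal laws. They show that two variables which are independent given every set of other variables lie in independent blocks.
- Jaworski et al. (2024) show that two variables are independent if they are uncorrelated on every quantile rectangle.

We allow two arbitrary functions of any number of covariates with any joint law, and we deduce that the functions use different covariates. The closest precedent for our lower bound is Talagrand (1996), who bounds the covariance of increasing events from below in terms of products of influences. Our bound concerns covariance after aggregation and needs no monotonicity.

Section 2 sets up the problem, and Section 3 gives the characterization. Section 4 bounds the bias. Section 5 studies trees grown from the mediator, and Section 6 describes a repair. Proofs are in the Supplementary Information (SI).

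## 2 Subgroup Regression Framework

### 2.1 Running Example

Suppose a mailer affects turnout, and the proposed mediator is perceived social pressure. Code age and home ownership as independent fair signs $X_1,X_2\in\{-1,1\}$. Let the effect on pressure be $3+X_1+X_2$ and the direct effect be $X_1-X_2$. Let pressure have no effect on turnout, so $\beta=0$.

Across the four types of voters the mechanism is isolated, and the regression slope is $0$. A researcher who groups voters by age obtains the slope $1$. One who groups them by home ownership obtains $-1$.

### 2.2 Causal Decomposition

Let $T$ be a randomized binary treatment, $M$ the mediator, $Y$ the outcome, and $X=(X_1,\dots,X_d)\in\mathbb R^d$ the pre-treatment covariates. Write $\gamma(X)$, $\tau(X)$ and $\delta(X)$ for the conditional effect on the mediator, the conditional total effect and the conditional direct effect. As in Fu (2024),
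$$
\tau(X)=\delta(X)+\beta\gamma(X),
$$
and the average indirect effect is $\beta\,\mathbb E\gamma$. We maintain one assumption throughout.

**Assumption 1 (Heterogeneity).** *The effects $\gamma(X)$ and $\delta(X)$ are square-integrable, and $\operatorname{Var}(\gamma)>0$.*

Every such pair occurs in a causal model. Take $M=\gamma(X)T+e_M$ and $Y=\delta(X)T+\beta M+e_Y$, with errors independent of $(X,T)$.

**Remark 1.** Suppose the conditional indirect effect $\eta(X)$ is not proportional to $\gamma(X)$, and $\mathbb E\gamma\ne0$. Put $\beta=\mathbb E\eta/\mathbb E\gamma$ and read $\delta$ as $\tau-\beta\gamma$. Propositions 1 and 2 then apply unchanged.

### 2.3 Trees

A *box* is a product of intervals $(a_j,b_j]$, possibly unbounded. A *split* divides a box $R$ into $R'=R\cap\{x_j\le t\}$ and $R''=R\cap\{x_j>t\}$. A *tree* $\Pi$ is a partition of $\mathbb R^d$ obtained by finitely many splits. Every box is a leaf of some tree. We ignore leaves of probability zero.

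Write $f_R=\mathbb E[f(X)\mid X\in R]$, and let $f_\Pi$ be the mean of $f$ on the leaf that contains $X$. With leaves weighted by population share, the subgroup regression has slope
$$
\beta_\Pi=\frac{\operatorname{Cov}(\gamma_\Pi,\tau_\Pi)}{\operatorname{Var}(\gamma_\Pi)}
=\beta+\frac{C(\Pi)}{\operatorname{Var}(\gamma_\Pi)},
\qquad C(\Pi):=\operatorname{Cov}(\gamma_\Pi,\delta_\Pi).
\tag{1}
$$
Isolation for the tree $\Pi$ means $C(\Pi)=0$. By the law of total covariance, one further split changes $C(\Pi)$ by
$$
\frac{\mathbb P(R')\,\mathbb P(R'')}{\mathbb P(R)}\,(\gamma_{R'}-\gamma_{R''})(\delta_{R'}-\delta_{R''}).
\tag{2}
$$

## 3 Identification with Arbitrary Trees

**Proposition 1.** *Let $X$ have any distribution on $\mathbb R^d$. Under Assumption 1, the following are equivalent.*

*(1) $\beta_\Pi=\beta$ for every tree with $\operatorname{Var}(\gamma_\Pi)>0$.*

*(2) There is a partition $\{1,\dots,d\}=A\cup B$, with $B$ possibly empty, such that $X_A$ and $X_B$ are independent, $\gamma$ is almost surely a function of $X_A$, and $\delta$ is almost surely a function of $X_B$.*

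*In particular, if the covariates cannot be divided into two nonempty independent blocks, then (1) holds if and only if $\delta$ is almost surely constant.*

The covariates may be discrete, continuous or mixed, and no support or smoothness condition is needed. To prove necessity, we encode the population by polynomials. There are just enough boxes to turn isolation for all trees into a polynomial identity. Unique factorization then produces the two blocks.

The informal justification for isolation in Fu (2024) is that no variable moderates both mechanisms. Proposition 1 shows that this is necessary for a free choice of tree, but not sufficient. A covariate that moderates neither effect can break it.

**Example 1.** Let $X_1,\dots,X_5,e$ be independent standard normal variables. Put $G=(X_1+\dots+X_4)/2$, and let $X_6=G+X_5+e$ be a summary index such as wealth. Take $\gamma=1+G$ and $\delta=aX_5$ for any real $a$. The two effects are independent and have no moderator in common.

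The squared correlation of $\gamma$ is $1/3$ with $X_6$, $1/4$ with each of $X_1,\dots,X_4$, and $0$ with $X_5$. By joint normality, the single split that maximizes $\operatorname{Var}(\gamma_\Pi)$ is therefore a split on $X_6$. Since $\mathbb E[G\mid X_6]=\mathbb E[X_5\mid X_6]=X_6/3$, its slope is $\beta+a$.

**Remark 2 (Exclusion).** Suppose condition (1) holds. By equation (2), any split that changes the mean of $\gamma$ leaves the mean of $\delta$ unchanged, so
$$
\beta=\frac{\tau_{R'}-\tau_{R''}}{\gamma_{R'}-\gamma_{R''}}.
\tag{3}
$$
This is the exclusion restriction behind covariate-by-treatment instruments (Small 2011). One cannot avoid it by considering only trees in which every split changes the mean of $\gamma$. If all such trees are isolated, then (2) and induction show that $\delta_\Pi$ is constant for each of them.

**Remark 3 (Agreement among trees).** Checking shallow trees is not enough. Let $X$ consist of $d\ge2$ independent fair signs, and put $\chi=\prod_jX_j$. Take $\gamma=1+X_1+\chi$ and $\delta=a(X_1-\chi)$, so that $\operatorname{Cov}(\gamma,\delta)=0$. Every tree of depth less than $d$ has $\chi_\Pi=0$. All such trees with a defined slope therefore agree on the value $\beta+a$.

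## 4 How Large Can the Bias Be?

We now take the covariates to be independent, which removes the problem in Example 1. Measure how strongly covariate $j$ moderates an effect $f$ by
$$
I_j(f)=\mathbb E\operatorname{Var}\{f(X)\mid X_{-j}\}.
$$
This is the unnormalized total sensitivity index of Homma and Saltelli (1996). Define the *shared moderation* and the worst covariance by
$$
S=\sum_{j=1}^d\sqrt{I_j(\gamma)\,I_j(\delta)},\qquad
\Gamma=\sup_{\Pi}|C(\Pi)|,
$$
where the supremum is over trees. A function has *order at most $r$* if it is a sum of functions of at most $r$ covariates each.

**Proposition 2.** *Let $X_1,\dots,X_d$ be independent.*

*(1) $\Gamma\le S$.*

*(2) For each $p\in(0,1/2]$ there is $c=c(p)>0$ with the following property. If each covariate takes finitely many values, each with probability at least $p$, and $\gamma,\delta$ have order at most $r$, then*
$$
\Gamma\ \ge\ c^{\,r}S .
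$$

*(3) For every $r\ge1$, there is a population of order $r$ with fair binary covariates in which $S>0$ and $\Gamma=2^{1-r}S/r$.*

Part (1) is elementary, and part (3) shows that a loss exponential in $r$ is necessary. The substance is part (2), whose constant does not depend on $d$. Under its conditions, equation (1) gives
$$
|\beta_\Pi-\beta|\le\frac{S}{\operatorname{Var}(\gamma_\Pi)}\ \text{ for every tree},
\qquad
|\beta_\Pi-\beta|\ge\frac{c^{\,r}S}{\operatorname{Var}(\gamma)}\ \text{ for some tree},
$$
among trees with a defined slope.

The lower bound holds even if $\gamma(X)$ and $\delta(X)$ are independent. Suppose, for instance, that $I_j(\gamma)$ and $I_j(\delta)$ do not vary with $j$. The Efron–Stein inequality $\sum_jI_j(f)\ge\operatorname{Var}(f)$ gives $S\ge\operatorname{sd}(\gamma)\operatorname{sd}(\delta)$. Some tree then has bias at least $c^r\operatorname{sd}(\delta)/\operatorname{sd}(\gamma)$. This is a fixed fraction of the bias that perfectly correlated mechanisms would cause.

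## 5 Estimation and Inference

The tree behind Proposition 2(2) may be large, and it is chosen with knowledge of $\delta$. The tree in Fu's application is grown from the mediator alone. We next show that this does not secure valid inference.

The *population causal tree* splits every leaf at each level, choosing a split that maximizes the increase in $\operatorname{Var}(\gamma_\Pi)$. Ties are broken arbitrarily. Given $K$ leaves, let $\hat\gamma_k=\gamma_k+u_k$ and $\hat\tau_k=\tau_k+v_k$ be the estimated leaf effects. Let $\hat\beta_K$ be the OLS slope, and let $\hat V_\beta/K$ be its heteroskedasticity-robust variance estimate.

Fu's first-stage assumption and his rate condition $\sum_k1/n_k\to0$ on the leaf sample sizes together imply
$$
\sum_{k=1}^K(u_k^2+v_k^2)=o_p(1).
\tag{4}
$$

**Proposition 3.** *Let $X$ be uniform on $[0,1]^d$ with $d\ge2$, and let $\gamma=2X_1+X_2+\dots+X_d$. There is a bounded $\delta(X)$, independent of $\gamma(X)$, with the following properties.*

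*(1) At depth $1+dm$, the population causal tree has $K=2^{1+dm}$ leaves of equal probability, and*
$$
\beta_\Pi-\beta=-\frac{\ell^2}{2(d+3-d\ell^2)},\qquad \ell=(K/2)^{-1/d}.
$$

*(2) If $d\ge5$ and (4) holds, then for every fixed $z>0$,*
$$
\mathbb P\Big(|\hat\beta_K-\beta|\le z\sqrt{\hat V_\beta/K}\Big)\to0\qquad\text{as } m\to\infty .
$$

This does not contradict Proposition 2 of Fu (2024), which concerns randomly sampled subgroups that satisfy isolation. It shows that the result cannot be extended to the leaves of a causal tree, even when the underlying effects are independent.

For arbitrary uncorrelated direct effects, a bound of order $K^{-1/d}$ applies to every fixed tree and every second-stage method.

**Proposition 4.** *Let $X$ be uniform on $[0,1]^d$, let $\gamma=\sum_jX_j$, and fix a tree with $K$ leaves. There are two populations with these properties:*

- *They have the same law of $(X,T,M)$ and the same leaf effects $(\gamma_k,\tau_k)$.*
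- *Both satisfy $\operatorname{Cov}(\gamma,\delta)=0$ and $\operatorname{Var}(\delta)\le\operatorname{Var}(\gamma)$.*
- *Their slopes are $\beta=b$ and $\beta=-b$, with $b\ge K^{-1/d}$.*

Any function of the exact leaf effects therefore errs by at least $K^{-1/d}$ in one of the two populations. Guaranteeing accuracy $\varepsilon$ takes at least $\varepsilon^{-d}$ subgroups.

## 6 Discussion and Extension

Proposition 1 suggests a repair. Say that $\gamma$ and $\delta$ have *separate moderators* if they are functions of disjoint sets of covariates. The researcher need not know these sets. Reweighting the sample changes the law of $X$ and leaves the conditional effects unchanged.

**Proposition 5.** *Let each covariate have finitely many levels, and at least two. Suppose every combination of levels has positive probability, both in the population and under a reweighted law $Q$. The following are equivalent.*

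*(1) For every pair $(\gamma,\delta)$ with separate moderators, every tree with a defined slope under $Q$ has slope $\beta$.*

*(2) The covariates are mutually independent under $Q$.*

Thus reweighting to a product law makes separate moderators sufficient, and no other reweighting with full support does so in general. After it, formula (3) applies. With finite second moments, one prespecified split that changes $\gamma$ estimates $\beta$ at rate $N^{-1/2}$ from $N$ units, by the delta method. By comparison, $\sum_k1/n_k\ge K^2/N$, so Fu's rate condition makes $K^{-1/2}$ slower than $N^{-1/4}$.

**Remark 4 (Equal weights).** Fu's estimator weights leaves equally, which agrees with (1) when leaves have equal probability. Otherwise it can require more. Let $X$ have a positive density on $[0,1]^d$, and let $\gamma,\delta$ be continuous. Then the equally weighted slope is correct for all trees only if $\delta$ is constant (SI D).

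## 7 Conclusion

Isolation is a joint property of a population and a partition. With size weights, it holds for all trees exactly when the two mechanisms depend on independent blocks of covariates. For independent discrete covariates and effects of bounded order, shared moderation determines its worst failure up to a dimension-free factor.

We have not found the best constant in Proposition 2, and we have no quantitative version for dependent covariates. Regressions that also control for subgroup means of covariates remain to be characterized.

## References

Athey, S., and G. Imbens (2016). Recursive partitioning for heterogeneous causal effects. *PNAS* 113.

Beauzamy, B., E. Bombieri, P. Enflo, and H. Montgomery (1990). Products of polynomials in many variables. *Journal of Number Theory* 36.

Bibaut, A., W. Chou, S. Ejdemyr, and N. Kallus (2024). Learning the covariance of treatment effects across many weak experiments. arXiv:2402.17637.

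Bowden, J., G. Davey Smith, and S. Burgess (2015). Mendelian randomization with invalid instruments. *International Journal of Epidemiology* 44.

de Chaisemartin, C., and A. Deeb (2026). Estimating treatment-effect heterogeneity across sites, in multi-site randomized experiments with few units per site. arXiv:2405.17254.

Fu, J. (2024). Extracting mechanisms from heterogeneous effects: An identification strategy for mediation analysis. arXiv:2403.04131.

Fu, J., and T. Slough (2024). Heterogeneous treatment effects and causal mechanisms. arXiv:2404.01566.

Geiger, D., and D. Heckerman (1990). Separable and transitive graphoids. *Proceedings of UAI*.

Homma, T., and A. Saltelli (1996). Importance measures in global sensitivity analysis of nonlinear models. *Reliability Engineering and System Safety* 52.

Jaworski, P., D. Jelito, and M. Pitera (2024). A note on the equivalence between the conditional uncorrelation and the independence of random variables. *Electronic Journal of Statistics* 18.

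Kane, D. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity* 20.

Klusowski, J., and P. Tian (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119.

Kolesár, M., R. Chetty, J. Friedman, E. Glaeser, and G. Imbens (2015). Identification and inference with many invalid instruments. *Journal of Business & Economic Statistics* 33.

Mahler, K. (1960). An application of Jensen's formula to polynomials. *Mathematika* 7.

Nisan, N., and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Openshaw, S., and P. Taylor (1979). A million or so correlation coefficients. In *Statistical Applications in the Spatial Sciences*. Pion.

Robinson, W. (1950). Ecological correlations and the behavior of individuals. *American Sociological Review* 15.

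Shpilka, A., and I. Volkovich (2010). On the relation between polynomial identity testing and finding variable disjoint factors. *Proceedings of ICALP*.

Small, D. (2011). Mediation analysis without sequential ignorability: Using baseline covariates interacted with random assignment as instrumental variables. arXiv:1109.1070.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

Tan, Y. S., A. Agarwal, and B. Yu (2022). A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. *Proceedings of AISTATS*.

# Supplementary Information

## A Proof of Proposition 1

**Lemma 1.** *A quadratic form on $\mathbb R^m$ that vanishes at the indicator of every interval in $\{1,\dots,m\}$ is zero.*

*Proof.* The indicators $e_k$ of $\{1,\dots,k\}$ are a basis. The form vanishes at each $e_k$ and at each $e_l-e_k$ with $k<l$. By polarization, its bilinear form vanishes on all pairs of basis vectors. ∎

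If $\operatorname{Var}(\gamma_\Pi)=0$, then $C(\Pi)=0$. So condition (1) says that $C(\Pi)=0$ for every tree.

**(2) implies (1).** The blocks remain independent given any box of positive probability. A split on a covariate in $A$ therefore does not change the law of $X_B$, and so does not change the mean of $\delta$. Likewise, a split on a covariate in $B$ does not change the mean of $\gamma$. Every increment in equation (2) is zero.

**(1) implies (2).**

*Step 1: a polynomial identity.* Cut each axis into finitely many intervals, and let $\bar X_j\in\{1,\dots,m_j\}$ index the interval containing $X_j$. For a cell $x$ of this grid, let $\mu(x)$ be its probability. Let $f(x)$ and $g(x)$ be the cell means of $\gamma$ and $\delta$, set to zero when $\mu(x)=0$.

Let $R$ be a box made of grid cells. Compare a tree that has $R$ as a leaf with the tree obtained by further splitting $R$ into its cells. Both have covariance zero, so
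$$
\Big(\sum_{R}\mu\Big)\Big(\sum_R\mu fg\Big)=\Big(\sum_R\mu f\Big)\Big(\sum_R\mu g\Big).
\tag{A.1}
$$
This also holds when $R$ has probability zero.

Introduce vectors of variables $w_j\in\mathbb R^{m_j}$. For a function $u$ on the cells, define
$$
L_u(w)=\sum_x\mu(x)u(x)\prod_{j=1}^dw_j(x_j).
$$
The polynomial $L_1L_{fg}-L_fL_g$ is a quadratic form in each $w_j$. By (A.1), it vanishes whenever all the $w_j$ are interval indicators. Applying Lemma 1 to $w_1,\dots,w_d$ in turn gives
$$
L_1L_{fg}=L_fL_g\quad\text{as polynomials.}
$$

*Step 2: factorization.* Shpilka and Volkovich (2010) use a related identity to find factors of multilinear polynomials. Here $L_1\ne0$. Let $F_2$ be a greatest common divisor of $L_1$ and $L_f$, and let $F_1=L_1/F_2$. Then $F_1$ divides $(L_f/F_2)L_g$ and is coprime to $L_f/F_2$. By unique factorization, $F_1$ divides $L_g$. Hence there are polynomials $H_1,H_2$ with
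$$
L_1=F_1F_2,\qquad L_f=H_1F_2,\qquad L_g=F_1H_2 .
$$

Each nonzero $L_u$ is homogeneous of degree one in each vector $w_j$. Factors of a homogeneous polynomial are homogeneous, and their degrees add. So each $w_j$ occurs in exactly one of $F_1,F_2$, and it occurs linearly. Let $A$ index the vectors in $F_1$, and $B$ those in $F_2$. The same degree count shows that $H_1$ is a multilinear form in $w_A$ and $H_2$ is a multilinear form in $w_B$. Either may be zero.

Denote coefficients by the same letters as the polynomials. Comparing them gives
$$
\mu(x)=F_1(x_A)F_2(x_B),\quad
\mu(x)f(x)=H_1(x_A)F_2(x_B),\quad
\mu(x)g(x)=F_1(x_A)H_2(x_B).
$$
The first equation says that the joint probability table has rank one, so $\bar X_A$ and $\bar X_B$ are independent. Wherever $\mu(x)>0$, the other two give $f(x)=H_1(x_A)/F_1(x_A)$ and $g(x)=H_2(x_B)/F_2(x_B)$.

*Step 3: refining the grid.* Use the nested grids with cut points $2^{-n}\mathbb Z\cap[-n,n]$. There are finitely many partitions $(A,B)$, so one of them occurs for infinitely many $n$.

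Along that subsequence, the $\sigma$-fields of $\bar X_A$ and $\bar X_B$ are independent. They increase and generate those of $X_A$ and $X_B$, so $X_A$ and $X_B$ are independent. Each $\mathbb E[\gamma\mid\bar X]$ is almost surely a function of $X_A$, and these converge to $\gamma$ in $L^2$ by martingale convergence. So $\gamma$ is almost surely a function of $X_A$. The same argument applies to $\delta$ and $X_B$.

Finally, $A$ is nonempty because $\gamma$ is not constant. This gives the last assertion. ∎

## B Proof of Proposition 2

Write $\|\cdot\|$ for the $L^2$ norm under the law of $X$.

### B.1 Parts (1) and (3)

To a split with children of positive probability, attach the *contrast*
$$
h=\sqrt{\frac{\mathbb P(R')\mathbb P(R'')}{\mathbb P(R)}}
\left(\frac{\mathbf 1_{R'}}{\mathbb P(R')}-\frac{\mathbf 1_{R''}}{\mathbb P(R'')}\right).
$$
Each contrast has mean zero and norm one. For two contrasts of the same tree, one is constant on the support of the other, so they are orthogonal. This expansion is standard (see Klusowski and Tian 2024). By equation (2),
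$$
C(\Pi)=\sum_h\mathbb E[\gamma h]\,\mathbb E[\delta h].
\tag{B.1}
$$

If $h$ comes from a split on covariate $j$, independence gives $\mathbb E[h\mid X_{-j}]=0$. By Bessel's inequality, the sum of $\mathbb E[fh]^2$ over these contrasts is at most $\|f-\mathbb E[f\mid X_{-j}]\|^2=I_j(f)$. Applying Cauchy–Schwarz for each $j$ proves part (1).

For part (3), let $X$ be uniform on $\{0,1\}^r$. Let $\gamma$ indicate the point $(1,\dots,1)$ and $\delta$ the point $(0,\dots,0)$. Then $I_j(\gamma)=I_j(\delta)=2^{-r-1}$, so $S=r2^{-r-1}$. Every nontrivial tree separates the two points, and so has $C(\Pi)=-4^{-r}$. ∎

### B.2 A random grid

We turn to part (2). Discard constant covariates and label the levels of $X_j$ by $1,\dots,m_j$, where $2\le m_j\le1/p$. The constants $c_1,c_2,c_3\in(0,1]$ below depend only on $p$.

Let $\mathcal H_j$ be the space of mean-zero functions of $X_j$. Let the vector $\phi_j(X_j)\in\mathbb R^{m_j-1}$ list an orthonormal basis of it. We choose the basis by Gram–Schmidt, so that it is continuous in the law of $X_j$.

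A function $a$ of order at most $s$ is a polynomial in $(\phi_1,\dots,\phi_d)$ that is affine in each vector and has total degree at most $s$. Its squared coefficients sum to $\|a\|^2$. Write $a[z]$ for this polynomial evaluated at $z=(z_1,\dots,z_d)$.

For each covariate, cut each gap between adjacent levels independently with probability $1/2$. Let $J=\prod_jJ_j$ be the cell of this grid that contains an independent draw of $X$. The $J_j$ are independent, and for every interval $D$ of levels,
$$
\mathbb P(J_j=D)\ \ge\ 2^{-1/p}\,\mathbb P(X_j\in D)\ \ge\ \lambda:=2^{-1/p}p .
\tag{B.2}
$$
Let $Z_j$ be the mean of $\phi_j$ on $J_j$. Then $\mathbb EZ_j=0$, and the mean of $a$ on $J$ is $a[Z]$.

Two nonzero functions of $X$ can have product zero. The next lemma shows that the product of their means on a random cell cannot be small. It is in the spirit of the dimension-free product inequalities of Beauzamy et al. (1990).

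**Lemma 2.** *If $a$ and $b$ have order at most $s$, then $\mathbb E\big|a[Z]\,b[Z]\big|\ge c_2^{\,s}\|a\|\,\|b\|$.*

*Proof. Step 1: one covariate.* No nonzero polynomial $q$ of degree at most two vanishes at all values of $Z_j$. To see this, note that $w\mapsto(\mathbb Ew,\mathbb E[w\phi_j])$ is a linear bijection from functions of $X_j$ to $\mathbb R^{m_j}$. Hence
$$
w\mapsto(\mathbb Ew)^2\,q\big(\mathbb E[w\phi_j]/\mathbb Ew\big)
$$
extends to a nonzero quadratic form. By Lemma 1, it is nonzero at some interval indicator.

It follows that $\operatorname{Var}q(Z_j)>0$ for every nonconstant $q$ of degree at most two. Let $G_j\sim N(0,\operatorname{Cov}Z_j)$ be independent. There are finitely many possible $m_j$, and for each the admissible laws of $X_j$ form a compact set. Normalizing the nonconstant coefficients of $q$ and using compactness, we obtain $c_1$ such that
$$
\operatorname{Cov}Z_j\succeq c_1\,\mathrm{Id},\qquad
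\operatorname{Var}q(Z_j)\ge c_1\operatorname{Var}q(G_j)\quad\text{whenever }\deg q\le2 .
\tag{B.3}
$$

*Step 2: Gaussian inputs.* We combine a rotation of two Gaussian vectors, as in Kane (2011), with an inequality of Mahler (1960).

For a trigonometric polynomial $P$ of degree at most $s$, let $\mathcal M(P)$ be the geometric mean of $|P|$ on the circle. Write $|P(\theta)|=|\kappa|\prod_k|e^{i\theta}-\zeta_k|$, with at most $2s$ factors. Jensen's formula gives $\mathcal M(P)=|\kappa|\prod_k\max(1,|\zeta_k|)$. Hence $\mathcal M(P)\ge4^{-s}\max|P|$.

Let $G'$ be an independent copy of $G$, and put $G_\theta=G\cos\theta+G'\sin\theta$. Apply the bound to $P_1(\theta)=a[G_\theta]$ and $P_2(\theta)=b[G_\theta]$. The arithmetic–geometric mean inequality gives
$$
\frac1{2\pi}\int_0^{2\pi}P_1^2P_2^2\,d\theta\ \ge\ \mathcal M(P_1)^2\mathcal M(P_2)^2\ \ge\ 16^{-2s}\,a[G]^2\,b[G']^2 .
$$
Each $G_\theta$ has the law of $G$. Taking tensor products of the first inequality in (B.3) gives $\mathbb Ea[G]^2\ge c_1^s\|a\|^2$, and likewise for $b$. So, with $F(z)=a[z]b[z]$,
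$$
\|F(G)\|_2\ge(c_1/16)^s\|a\|\,\|b\| .
$$

*Step 3: from $G$ to $Z$.* The polynomial $F$ has degree at most two in each $z_j$, and each monomial involves at most $2s$ of these vectors. A polynomial of degree at most two has the same mean under $Z_j$ and $G_j$. Let $\mathcal Q_j$ be the space of those with mean zero. We can write
$$
F=\sum_{|U|\le2s}F_U,\qquad F_U\in\bigotimes_{j\in U}\mathcal Q_j,
$$
and the terms are orthogonal under both laws.

The second inequality in (B.3) compares two inner products on $\mathcal Q_j$. Taking tensor products gives $\mathbb EF_U(Z)^2\ge c_1^{|U|}\mathbb EF_U(G)^2$. Therefore $\|F(Z)\|_2\ge c_1^s\|F(G)\|_2$.

*Step 4: from $L^2$ to $L^1$.* We use hypercontractivity in the following form (O'Donnell 2014, Theorem 10.21). Consider independent finite random variables whose values all have probability at least $\lambda$. A function $F$ of order at most $k$ in these variables satisfies $\|F\|_4\le(\sqrt3\,\lambda^{-1/4})^k\|F\|_2$.

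Apply this to the variables $J_j$ with $k=2s$. Hölder's inequality then gives
$$
\|F(Z)\|_1\ge\frac{\|F(Z)\|_2^3}{\|F(Z)\|_4^2}\ge(\lambda/9)^s\|F(Z)\|_2 .
$$
The lemma follows with $c_2=\lambda c_1^2/144$. ∎

### B.3 One split for each covariate

**Lemma 3.** *For each $j$, there is a split of an interval $D_j$ of levels of $X_j$ whose contrast $h_j(X_j)$ has the following property. The functions $a_j=\mathbb E[\gamma h_j\mid X_{-j}]$ and $b_j=\mathbb E[\delta h_j\mid X_{-j}]$ satisfy*
$$
\|a_j\|\,\|b_j\|\ge c_3\sqrt{I_j(\gamma)I_j(\delta)} .
$$

*Proof.* On $\mathcal H_j$, the quadratic form $h\mapsto\|\mathbb E[\gamma h\mid X_{-j}]\|^2$ is positive semidefinite and has trace $I_j(\gamma)$. Its largest eigenvalue is therefore at least $pI_j(\gamma)$. If $v$ is a corresponding unit eigenvector, the form is at least $pI_j(\gamma)\,\mathbb E[hv]^2$. Define $v'$ in the same way for $\delta$.

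Both $v$ and $v'$ are nonconstant. By Proposition 1 with $d=1$, and by (B.1), some contrast $h$ has $\mathbb E[hv]\,\mathbb E[hv']\ne0$. The largest absolute value of this product over the finitely many contrasts is continuous in $v$, $v'$ and the law of $X_j$. By compactness it has a positive lower bound depending only on $p$. Multiplying that bound by $p$ gives $c_3$. ∎

### B.4 Proof of part (2)

We refine the random grid into a random tree. Call covariate $j$ *eligible* in the cell $J$ if $J_j=D_j$ and $a_j[Z]b_j[Z]>0$. Fix $t\in[0,1]$, and mark each covariate independently with probability $t$. In every cell, make the split of Lemma 3 on all marked eligible covariates.

The result is a tree $\Pi_t$. So $\Phi(t):=\mathbb E\,C(\Pi_t)$ satisfies $|\Phi(t)|\le\Gamma$ on $[0,1]$.

Put $\tilde h_j=\mathbb P(X_j\in D_j)^{1/2}h_j$ and $\tilde h_U=\prod_{j\in U}\tilde h_j$. The covariates are independent within a cell. As $U$ ranges over the sets of marked eligible covariates, the $\tilde h_U$ form an orthonormal basis, under the cell's conditional law, for the functions constant on its new leaves. Let $E(J)$ be the eligible set. The law of total covariance gives
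$$
\Phi(t)=\Phi(0)+\mathbb E\sum_{\emptyset\ne U\subseteq E(J)}t^{|U|}\,(\gamma\tilde h_U)_J\,(\delta\tilde h_U)_J .
$$
If $|U|>r$, each summand of $\gamma$ omits some covariate in $U$, so $(\gamma\tilde h_U)_J=0$. Hence $\Phi$ is a polynomial of degree at most $r$.

Markov's inequality for polynomials states that such a polynomial satisfies $|\Phi'(0)|\le2r^2\max_{[0,1]}|\Phi|$. Applying it after averaging down to one variable follows Nisan and Szegedy (1994). We obtain $|\Phi'(0)|\le2r^2\Gamma$.

When $J_j=D_j$, we have $(\gamma\tilde h_j)_J=\mathbb P(X_j\in D_j)^{-1/2}a_j[Z]$, and similarly for $\delta$. The pair $(a_j[Z],b_j[Z])$ is independent of $J_j$. So (B.2) gives
$$
\Phi'(0)=\sum_j\frac{\mathbb P(J_j=D_j)}{\mathbb P(X_j\in D_j)}\,\mathbb E\big(a_j[Z]b_j[Z]\big)_+
\ \ge\ 2^{-1/p}\sum_j\mathbb E\big(a_j[Z]b_j[Z]\big)_+ .
$$

Repeat the argument with eligibility defined by $a_j[Z]b_j[Z]<0$, and add the two bounds. The functions $a_j$ and $b_j$ have order at most $r-1$, so Lemmas 2 and 3 yield
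$$
4r^2\,\Gamma\ \ge\ 2^{-1/p}\sum_j\mathbb E\big|a_j[Z]b_j[Z]\big|\ \ge\ 2^{-1/p}c_2^{\,r-1}c_3\,S .
$$
Since $4r^2\le4^r$, part (2) holds with $c=2^{-1/p}c_2c_3/4$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 3

*The population.* Put $U=2X_1$, $W=X_2$ and $H=U+W$. Define
$$
\delta=
\begin{cases}
(W-U)/(2H), & 0<H<1,\\
W-1/2, & 1\le H\le2,\\
(1+W-U)/\{2(3-H)\}, & 2<H<3 .
\end{cases}
$$
Given $H$, the variable $W$ is uniform on an interval, and $\delta$ rescales that interval to $[-1/2,1/2]$. So $\delta$ is uniform on $[-1/2,1/2]$ and independent of $(H,X_3,\dots,X_d)$. In particular, it is independent of $\gamma$.

*The tree.* In the coordinates $(U,W,X_3,\dots,X_d)$, the effect $\gamma$ is the sum of the coordinates on $[0,2]\times[0,1]^{d-1}$. Cutting a side of length $L$ at fraction $\theta$ increases $\operatorname{Var}(\gamma_\Pi)$ by $\mathbb P(R)\theta(1-\theta)L^2/4$. The tree therefore always bisects a longest side. At depth $1+dm$, however ties are broken, its leaves are cubes of side $\ell=2^{-m}$. Thus
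$$
\operatorname{Var}(\gamma_\Pi)=(d+3-d\ell^2)/12 .
$$

*The bias.* Let $e(u)=(u\bmod\ell)-\ell/2$. Then $\gamma-\gamma_\Pi=e(U)+e(W)+\sum_{j\ge3}e(X_j)$. We have $\mathbb E\delta=\mathbb E[\gamma\delta]=0$, and $\delta$ is independent of $X_j$ for $j\ge3$. Hence
$$
C(\Pi)=\mathbb E[\gamma_\Pi\delta]=-\mathbb E\big[\delta\,\{e(U)+e(W)\}\big].
$$

On $\{H<1\}$, the reflection $(U,W)\mapsto(W,U)$ changes the sign of $\delta$ and preserves $e(U)+e(W)$. On $\{H>2\}$, the reflection $(U,W)\mapsto(W+1,U-1)$ does the same. These two regions contribute zero.

In the middle region the density is $1/2$. For fixed $W$, the variable $U$ runs over an interval of length one, on which $e$ integrates to zero. Therefore
$$
C(\Pi)=-\frac12\int_0^1\Big(w-\frac12\Big)e(w)\,dw=-\frac{\ell^2}{24}.
$$
Part (1) follows from equation (1).

*Coverage.* The leaves have equal probability, so OLS on the true leaf effects gives $\beta_\Pi$. These effects are uniformly bounded, and $\operatorname{Var}(\gamma_\Pi)\ge1/4$.

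By (4) and Cauchy–Schwarz, using estimated effects changes the empirical variance and covariance by $o_p(K^{-1/2})$. Hence $\hat\beta_K=\beta_\Pi+o_p(K^{-1/2})$. Condition (4) also gives $\max_k(|u_k|+|v_k|)=o_p(1)$. The regressors and the OLS residuals $\hat\varepsilon_k$ are thus uniformly $O_p(1)$, and
$$
\hat V_\beta=\frac{K^{-1}\sum_k(\hat\gamma_k-\bar{\hat\gamma})^2\hat\varepsilon_k^2}{\{K^{-1}\sum_k(\hat\gamma_k-\bar{\hat\gamma})^2\}^2}=O_p(1).
$$
By part (1), $\sqrt K\,|\beta_\Pi-\beta|$ has order $K^{1/2-2/d}$, which diverges for $d\ge5$. ∎

### C.2 Proof of Proposition 4

Let $\rho=\operatorname{Var}(\gamma-\gamma_\Pi)/\operatorname{Var}(\gamma)$. Let $\ell_{Rj}$ be the side lengths of leaf $R$ within the unit cube. The arithmetic–geometric mean inequality and convexity give
$$
\rho=\sum_R\mathbb P(R)\,\frac1d\sum_j\ell_{Rj}^2\ \ge\ \sum_R\mathbb P(R)^{1+2/d}\ \ge\ K^{-2/d}.
$$
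Approximation bounds of this type for additive functions appear in Tan et al. (2022).

Put $b=\sqrt\rho$. For $\beta=\pm b$, set $\tau=(\beta/\rho)(\gamma-\gamma_\Pi)$ and $\delta=\tau-\beta\gamma$. Use the same mediator equation in both populations. Every leaf then has $\tau_k=0$.

Since $\operatorname{Cov}(\gamma,\tau)=\beta\operatorname{Var}(\gamma)$, we have $\operatorname{Cov}(\gamma,\delta)=0$. Finally,
$$
\operatorname{Var}(\delta)=\operatorname{Var}(\tau)-\beta^2\operatorname{Var}(\gamma)=(1-\rho)\operatorname{Var}(\gamma).
$$
This is at most $\operatorname{Var}(\gamma)$. ∎

## D Proofs for Section 6

**Proof of Proposition 5.** If $Q$ is a product law, separate moderators satisfy condition (2) of Proposition 1 under $Q$.

Conversely, fix $j$. Take $\gamma=X_j$, and let $\delta$ be a one-to-one function of $X_{-j}$. Apply Proposition 1 under $Q$. Full support forces $j\in A$ and every other index into $B$. So $X_j$ is independent of $X_{-j}$ under $Q$. This holds for every $j$, and hence $Q$ is a product law. ∎

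**Proof of Remark 4.** Suppose $\delta$ is not constant. There are points $x,x'$ at which both $\gamma$ and $\delta$ differ. Indeed, take two points where $\gamma$ differs. If $\delta$ agrees at them, take a third point where $\delta$ has another value, and pair it with one of the first two that has a different $\gamma$.

Choose a tree with small boxes around $x$ and $x'$ among its leaves. Cut each of these two boxes into $n$ pieces of positive probability. As $n\to\infty$, the total weight of the other leaves tends to zero, and their effects stay bounded. By continuity, for small boxes and large $n$ the bias of the equally weighted slope is arbitrarily close to
$$
\frac{\delta(x)-\delta(x')}{\gamma(x)-\gamma(x')},
$$
which is not zero. ∎
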